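\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ALG}{\mathrm{A}}
\newcommand{\ALGB}{\mathrm{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DNF}{\mathrm{DNF}}
\newcommand{\DHk}{\mathrm{DH}_k}
\newcommand{\DHtwo}{\mathrm{DH}_2}
\newcommand{\CRab}{\mathrm{CR}_{a,b}}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\ERU}{\mathrm{ER_U}}
\newcommand{\SEQ}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Online Bin Covering: Short Proofs by Weighing Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bin covering, items are to be divided into as many groups as possible,
each of total size at least one. The online algorithms Dual Next-Fit and
Dual Harmonic have the same competitive ratio. Christ, Favrholdt, and Larsen
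showed that Dual Harmonic is strictly better when the item sizes lie in an
interval containing just one or two unit fractions, each a partitioning point
of that algorithm. They found its exact ratio on such intervals and bounded
the ratio of Dual Next-Fit.

We give a short, self-contained proof of this result, with all its constants.
We also separate the algorithms without computing either ratio. That argument
works for any interval containing at least one unit fraction, provided all of
its unit fractions are partitioning points. Finally, we give short proofs of
the same authors' comparisons under worst order, random order, and uniformly
distributed sizes.
\end{abstract}

\section{Introduction}

Bin covering~\cite{AJKL} asks for a packing of items in which as many bins as
possible are filled to level one or higher. In the online problem, each item
has to be placed for good before the next one is seen. No deterministic online
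algorithm has a competitive ratio above $\frac12$~\cite{CT}, and both Dual
Next-Fit ($\DNF$) and Dual Harmonic ($\DHk$) attain this value.

Christ, Favrholdt, and Larsen~\cite{CFL} therefore compared the two algorithms
in several other ways. Their paper does not label one theorem as the main one.
We take it to be the result with the longest proof, the comparison on items of
similar size (Theorems~4 and~5 and Corollary~2 there), and prove it in full in
Section~\ref{sec:comp}, together with its one-point version (Theorems~2 and~3
and Corollary~1 there). We know of no earlier proof other than theirs.

The proof becomes simpler in three places. First, the bound on $\DNF$ is
obtained in~\cite{CFL} from five families of subsequences with telescoping
perturbations. We use a periodic sequence with at most four item sizes.
Second, the ratio of $\DHk$ takes about three pages of calculation
in~\cite{CFL}. With the item weights that Lee and Lee~\cite{LL} used for bin
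packing (see also Seiden~\cite{S}), it is the weight of the lightest covered
bin, and a few lines determine this weight. The extremal bins and the two
counting inequalities behind this step are those of~\cite{CFL}; the saving is
in their derivation and use. Third, the separation needs no comparison of
rational functions, since the two ratios lie on opposite sides of one simple
fraction.

The separation can even be proved with no knowledge of the ratios. When $\DHk$
keeps all weight classes apart, each bin it covers weighs exactly one, whereas
$\DNF$ can be made to cover heavier bins. Under this condition, we extend the
separation to intervals with any positive number of partitioning points.

The remaining sections treat the other comparisons of~\cite{CFL}, except for
max/max analysis, where the proofs are already short. For relative worst order
analysis, first applied to bin covering by Epstein, Favrholdt, and
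Kohrt~\cite{EFK}, a weight function removes a case analysis. For random order
analysis, the upper bound of $\frac45$ on $\DNF$ in~\cite{CFL} uses a reduction
to independent items, a Markov chain, and a random walk estimate. We obtain
$\frac34$ from linearity of expectation. This is a simpler proof rather than a
better bound: Fischer and R\"oglin proved an upper bound of
$\frac23$~\cite{FR16}, also through independent items and Markov chains, and
later showed that the ratio exceeds $\frac12$~\cite{FR18}. For uniformly
distributed sizes, we shorten the calculation of~\cite{CFL} and include proofs
of the facts it needs from Csirik, Frenk, Galambos, and Rinnooy
Kan~\cite{CFGK}.

We start with the problem and the algorithms. Each measure is defined in the
section that uses it.

\subsection*{Bin Covering}

An input is a finite sequence $I$ of items with sizes in $(0,1)$. A
\emph{cover} is a finite multiset of items of total size at least one, and a
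bin is \emph{covered} when its contents form a cover. We write $\ALG(I)$ for
the number of bins that algorithm $\ALG$ covers, and $\OPT(I)$ for the largest
number of disjoint covers in $I$. An exponent on a sequence denotes repetition.

\subsubsection*{The Dual Next-Fit algorithm}

$\DNF$~\cite{AJKL} adds items to one bin until that bin is covered, and then
starts another. Each of its bins is thus a contiguous part of the input.

\subsubsection*{The Dual Harmonic algorithm}

Throughout, $k\geq2$ is an integer. The \emph{partitioning points}
$\frac12,\dots,\frac1k$ cut $(0,1)$ into the intervals
$(0,\frac1k),[\frac1k,\frac1{k-1}),\dots,[\frac12,1)$. The algorithm $\DHk$,
the covering version of the algorithm in~\cite{LL}, runs a separate copy of
$\DNF$ on the items from each interval.

\section{Competitive Analysis}
\label{sec:comp}

Competitive analysis~\cite{ST} measures an algorithm against $\OPT$ on every
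input. For $0\leq a<b\leq1$, the competitive ratio $\CRab(\ALG)$ is the supremum
of all $c$ such that $\ALG(I)\geq c\,\OPT(I)-O(1)$ on the sequences with item
sizes in $(a,b)$.

\subsection{Limiting the item sizes}

Let $p\geq2$ be the integer with $\frac1p<b\leq\frac1{p-1}$, and set
\[
\delta=\frac1p-\frac1{p+1},\qquad \eta=\frac1{p+1}-\frac1{p+2}.
\]
Since $\delta/\eta=(p+2)/p$, we have $\eta<\delta\leq2\eta$. We call $(a,b)$
\emph{wide} if
\[
a<\frac1{p+1}\qquad\text{and}\qquad b>\frac1p+\delta=\frac{p+2}{p(p+1)}.
\]
For a wide interval, fix $0<\eps<\delta$ so small that the sizes
\[
u=\frac1{p+1}-\eps,\qquad v=\frac1p-\eps,\qquad z=\frac1p+\delta+(p-1)\eps
\]
lie in $(a,b)$. They satisfy
\begin{equation}
\label{eq:cover}
u+(p-2)v+z=1.
\end{equation}
This one cover gives the upper bounds for both algorithms on wide intervals.
We begin with $\DNF$.

\begin{theorem}
\label{thm:dnf}
If $a<\frac1p$, then $\CRab(\DNF)\leq\frac p{p+1}$, with equality if also
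$a\geq\frac1{p+1}$. If $(a,b)$ is wide, then
\[
\CRab(\DNF)\leq\frac{p^2+p}{p^2+2p+2}.
\]
\end{theorem}

\begin{proof}
The first part is proved as in~\cite{CFL}. For small $\eps>0$, $\DNF$ covers
$pn$ bins on
$\SEQ{\SEQ{\frac1p}^{p-1},\frac1p-\eps,\frac1p+\eps}^{pn}$.
$\OPT$ covers $pn$ bins with a perturbed pair and $p-2$ items of size
$\frac1p$ each, and $n$ bins with the rest. If $a\geq\frac1{p+1}$, equality
holds because a cover needs at least $p$ items and $\DNF$ uses at most $p+1$.

For a wide interval, let a \emph{round} be the sequence
\[
\SEQ{\SEQ{v}^{p},z}^{p-2}\;\SEQ{\SEQ{\tfrac1{p+1}}^{p},u,z}^{2}.
\]
$\DNF$ closes a bin exactly at each $z$, so it covers $p$ bins per round.
By~\eqref{eq:cover}, $\OPT$ can also cover $p$ bins, giving each of them one
$z$, $p-2$ copies of $v$, and one item of size $u$ or $\frac1{p+1}$. Using both
copies of $u$ for this, it has $p+2$ items of size $\frac1{p+1}$ left. Over
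$(p+1)n$ rounds, $\DNF$ thus covers $(p^2+p)n$ bins, and $\OPT$ covers at least
$(p+2)n$ more.
\end{proof}

The remaining bound in~\cite[Theorem~4]{CFL}, $\frac{p+1}{p+2}$, follows
because it is larger than $\frac p{p+1}$.

We turn to $\DHk$. An item in $[\frac1j,\frac1{j-1})$ has \emph{class} $j$ and
\emph{weight} $\frac1j$, and $w(I)$ denotes the total weight of $I$. Any $j$
items of class $j$ form a cover, and fewer do not.

\begin{lemma}
\label{lem:weight}
If $a\geq\frac1{k+1}$, then $\CRab(\DHk)$ is the minimum weight $\rho$ of a
cover with item sizes in $(a,b)$.
\end{lemma}

\begin{proof}
Only the classes $2,\dots,k+1$ occur, so the minimum exists, and $\DHk$ keeps
the classes apart. Each bin it covers weighs exactly one, and its at most $k$
other bins weigh less. Hence $w(I)-k\leq\DHk(I)\leq w(I)$. Every input has
$w(I)\geq\rho\,\OPT(I)$, while $n$ copies of a lightest cover have
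$w(I)=\rho n$ and $\OPT(I)\geq n$.
\end{proof}

The hypothesis of the next theorem includes both cases treated in~\cite{CFL}:
$\frac1{p+1}\leq a<\frac1p$ with $k\geq p$, and
$\frac1{p+2}\leq a<\frac1{p+1}$ with $k\geq p+1$.

\begin{theorem}
\label{thm:dh}
If $\max\{\frac1{p+2},\frac1{k+1}\}\leq a<\frac1p$, then
\[
\CRab(\DHk)=
\begin{cases}
\dfrac p{p+1}+\delta-\eta=\dfrac{p^3+2p^2+2}{p(p+1)(p+2)},
  &\text{if $(a,b)$ is wide,}\\[2.5ex]
\dfrac p{p+1}+\delta=\dfrac{p^2+1}{p(p+1)},&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weight}, we must find the lightest cover. Call the items of
classes $p$, $p+1$, and $p+2$ \emph{large}, \emph{medium}, and \emph{small}.
They weigh $\frac1{p+1}+\delta$, $\frac1{p+1}$, and $\frac1{p+1}-\eta$. The
first value is attained by the cover~\eqref{eq:cover}. The second is attained
by one item in $(\frac1p,b)$ together with $p-1$ items just below $\frac1p$.

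For the lower bound, note that every cover has at least $p$ items. A cover
with at least $p+2$ items weighs at least one. A cover with $p+1$ items has at
most $p$ small ones, so it weighs at least
$1-p\eta=\frac p{p+1}+2\eta\geq\frac p{p+1}+\delta$.

Now take a cover with $p$ items, $\ell$ of them large and $s$ small. Its
average item size is at least $\frac1p$, so $\ell\geq1$, and its weight is
\[
\frac p{p+1}+\ell\delta-s\eta\;\geq\;\frac p{p+1}+\delta+(\ell-s-1)\eta.
\]
It therefore suffices to show that $s\leq\ell$, and that $s<\ell$ unless
$(a,b)$ is wide. The large items must make up for what the small ones lack of
$\frac1p$, so
\[
s\delta<\ell\Bigl(b-\frac1p\Bigr).
\]
If $(a,b)$ is not wide, then $s=0$ or $b-\frac1p\leq\delta$, and so $s<\ell$.
In general, $b-\frac1p\leq\frac1{p(p-1)}$ gives $(p-1)s<(p+1)\ell$. Thus
$p(s-\ell)<s+\ell\leq p$, and so $s\leq\ell$.
\end{proof}

\begin{corollary}
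\label{cor:sep}
If $\max\{\frac1{p+2},\frac1{k+1}\}\leq a<\frac1p$, then
$\CRab(\DHk)>\CRab(\DNF)$.
\end{corollary}

\begin{proof}
The first ratio exceeds $\frac p{p+1}$ since $\delta>\eta$, and the second
does not.
\end{proof}

This completes the proof of the main result. A reader interested only in the
separation can skip Theorems~\ref{thm:dnf} and~\ref{thm:dh}. The following
argument uses just Lemma~\ref{lem:weight}, and it allows $(a,b)$ to contain
more than two partitioning points.

\begin{theorem}
\label{thm:sep}
If $\frac1{k+1}\leq a<\frac1p$, then $\CRab(\DHk)>\CRab(\DNF)$.
\end{theorem}

\begin{proof}
One item in $(\frac1p,b)$ and $p-1$ items just below $\frac1p$ form a cover of
weight less than one, so $\rho<1$. A cover from a single class weighs at least
one. Hence a lightest cover contains items $x$ and $y$ of classes $i<j$,
respectively.

Take $(j-1)n$ copies of this cover. Present $\SEQ{\SEQ{y}^{j-1},x}^n$ first.
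On this prefix, $\DNF$ covers $n$ bins of weight $1+\gamma$, where
$\gamma=\frac1i-\frac1j>0$. Next, for each class $h$, present as many groups of
$h$ items of that class as possible. Each group becomes a bin of weight one.
The remaining items come last and have total size less than $k$. Thus
\[
\DNF(I)\leq\rho(j-1)n-\gamma n+k,\qquad \OPT(I)\geq(j-1)n,
\]
and $\CRab(\DNF)\leq\rho-\frac\gamma{j-1}<\rho=\CRab(\DHk)$.
\end{proof}

\section{Relative Worst Order Analysis}

From here on, item sizes range over all of $(0,1)$. The measure of Boyar and
Favrholdt~\cite{BF} gives two algorithms the same items, each in its own worst
order. Let $\ALG_W(I)$ be the minimum of $\ALG$ over all orderings of $I$. If
$\ALG_W(I)\geq\ALGB_W(I)-O(1)$ for all $I$, the algorithms are
\emph{comparable}, and $\WR(\ALG,\ALGB)$ is the infimum of all $c$ such that
$\ALG_W(I)\leq c\,\ALGB_W(I)-O(1)$ for all $I$.\footnote{This is the quantity
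determined by the proof of~\cite[Theorem~6]{CFL}, although the definition
displayed there has a supremum and the opposite inequality.}

The comparability argument below is from~\cite{EFK,CFL}, and the lower bound
sequence is from~\cite{CFL}. For the upper bound, we turn an observation
of~\cite{CFL}, that $\DHk$ gains nothing from size beyond $\frac12$, into a
weight function.

\begin{theorem}
For $k\geq2$, $\WR(\DHk,\DNF)=\frac32$.
\end{theorem}

\begin{proof}
Take the packing that $\DHk$ makes on its worst order, and give it to $\DNF$
bin by bin, covered bins first. $\DNF$ reproduces the covered bins, and the
other items have total size less than $k$. So the algorithms are comparable.

Give an item $x$ the weight $\min\{x,\frac12\}$. Every covered bin of $\DHk$
weighs at least one, and every bin of $\DNF$ weighs less than $\frac32$. Hence
${\DHk}_W(I)\leq\frac32(\DNF_W(I)+1)$.

On $\SEQ{\frac12,\SEQ{\frac1{2n}}^{n-1},\frac12}^{2n}$ with $n\geq2$, $\DNF$
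covers $2n$ bins, whereas $\DHk$ covers $3n-1$ in any order.
\end{proof}

So this measure also prefers $\DHk$.

\section{Random Order Analysis}

In Kenyon's measure~\cite{K}, an adversary picks the items, and they arrive
according to a uniformly random permutation $\sigma$:
\[
\RR(\ALG)=\liminf_{\OPT(I)\to\infty}
\frac{\mathrm{E}_\sigma[\ALG(\sigma(I))]}{\OPT(I)}.
\]
The next theorem contains~\cite[Theorems~7 and~8]{CFL}. We borrow from Fischer
and R\"oglin~\cite{FR16} the use of complementary pairs of items at
geometrically decreasing scales, but analyze the random permutation directly.

\begin{theorem}
For $k\geq2$, $\frac12=\RR(\DHk)\leq\RR(\DNF)\leq\frac34$.
\end{theorem}

\begin{proof}
Both algorithms fill each bin to a level below two and leave at most $k$ bins
uncovered, so both ratios are at least $\frac12$.

Let $I$ consist of the \emph{small} items $3^{-i}$ and the \emph{large} items
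$1-3^{-i}$, for $1\leq i\leq n$. Then $\OPT(I)=n$. The small items total less
than one, so $\DHk$ covers $\lfloor n/2\rfloor$ bins in any order.

Call $3^{-1},\dots,3^{-i}$ the \emph{helpers} of the large item $1-3^{-i}$. The
other small items total less than $3^{-i}$. Delete them from $\sigma(I)$, and
close the remaining sequence into a circle by putting a marker between its
ends. Call $1-3^{-i}$ \emph{isolated} if neither of its neighbors on this
circle is a helper. The neighbors are a uniformly random pair among the $n+i$
other elements, $n$ of which are not helpers. So the expected number of
isolated items is
\[
\sum_{i=1}^n\frac{n(n-1)}{(n+i)(n+i-1)}
=n(n-1)\Bigl(\frac1n-\frac1{2n}\Bigr)=\frac{n-1}2.
\]

Every covered bin of $\DNF$ contains a large item. If it contains only one, it
also contains a helper of that item, and since the bin is contiguous in
$\sigma(I)$, the item is not isolated. Give isolated items weight $\frac12$,
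other large items weight one, and small items weight zero. Then every covered
bin weighs at least one, so
$\mathrm{E}_\sigma[\DNF(\sigma(I))]\leq n-\frac{n-1}4=\frac{3n+1}4$.
\end{proof}

Under this measure, then, $\DHk$ has no advantage.

\section{Uniform Distribution}

Let $I_n$ consist of $n$ independent items, each uniform on $(0,1)$. The
expected performance ratio of $\ALG$ is
\[
\ERU(\ALG)=\lim_{n\to\infty}
\frac{\mathrm{E}[\ALG(I_n)]}{\mathrm{E}[\OPT(I_n)]}.
\]
We use the elementary renewal theorem: if the numbers of arrivals between
successive closings of a bin are independent and identically distributed with
finite mean $m$, then the expected number of closings in the first $n$ arrivals
is $n/m+o(n)$. This applies to $\DNF$ and to each interval of $\DHk$.

The next theorem contains~\cite[Theorem~12]{CFL}. The value for $\DNF$, and the
use of pairing and renewal theory, are due to~\cite{CFGK}.

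\begin{theorem}
We have
\[
\ERU(\DHtwo)=\frac12+\frac1{e^2-e},\qquad
\lim_{k\to\infty}\ERU(\DHk)=\frac{12-\pi^2}3,
\]
and $\ERU(\DHk)<\ERU(\DNF)=\frac2e$ for every $k\geq2$.
\end{theorem}

\begin{proof}
The expected total size is $n/2$. For a fixed odd $q$, pair items from
$[\frac rq,\frac{r+1}q)$ with items from $[\frac{q-r}q,\frac{q-r+1}q)$, for
$1\leq r<q/2$. Each pair is a cover, and by the law of large numbers only
$n/q+o(n)$ items are left over in expectation. As $q$ is arbitrary,
$\mathrm{E}[\OPT(I_n)]=n/2+o(n)$. So $\ERU$ is twice the limiting expected
number of covered bins per item.

Let $\mu(t)$ be the expected number of items needed to reach total size $t>0$.
It is finite, and conditioning on the first item gives
$\mu(t)=1+\int_{\max\{0,t-1\}}^t\mu(y)\,dy$. Thus $\mu(t)=e^t$ on $(0,1]$. On
$(1,2]$, we get $\mu'(t)=\mu(t)-e^{t-1}$, so $\mu(t)=e^t-(t-1)e^{t-1}$.

A bin of $\DNF$ takes $\mu(1)=e$ items on average, so $\ERU(\DNF)=\frac2e$. For
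$\DHtwo$, a bin of items of size at least $\frac12$ takes four arrivals on
average, and a bin of smaller items takes $2\mu(2)=2(e^2-e)$. This gives the
value of $\ERU(\DHtwo)$.

For general $k$, a class $j\leq k$ has probability $\frac1{j(j-1)}$ and yields
$\frac1{j^2(j-1)}$ bins per item. The items below $\frac1k$ yield no more bins
than their total size, which is $\frac1{2k^2}$ per item in expectation. Hence
\[
\lim_{k\to\infty}\ERU(\DHk)
=2\sum_{j\geq2}\Bigl(\frac1{j(j-1)}-\frac1{j^2}\Bigr)
=2\Bigl(2-\frac{\pi^2}6\Bigr).
\]
For $k\geq3$, bounding the yield of all items below $\frac13$ by their total
size gives $\ERU(\DHk)\leq2(\frac14+\frac1{18}+\frac1{18})=\frac{13}{18}$. Both
this and $\ERU(\DHtwo)$ are below $0.73<\frac2e$.
\end{proof}

On uniformly distributed items, therefore, $\DNF$ is the better algorithm.

\section{Concluding Remarks}

When $\DHk$ keeps all classes in the input apart, it covers one bin per unit of
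weight, up to an additive constant, whatever the order. $\OPT$ does better by
combining classes into bins that weigh less than one, and an adversary can make
$\DNF$ do worse by combining them into bins that weigh more. This is the reason
for the separation on restricted item sizes.

We have not determined the exact competitive ratio of $\DNF$ when
$a<\frac1{p+1}$. Its bins have level below $1+b$, so the ratio is at least
$\frac1{1+b}$. On wide intervals, this lower bound tends to the upper bound of
Theorem~\ref{thm:dnf} as $b$ decreases to $\frac1p+\delta$. It would be
interesting to have a description of this ratio as simple as the one that
Lemma~\ref{lem:weight} gives for $\DHk$.

\end{document}
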